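# Generic Oracles for Non-Projective Parsing: Logarithmic Time for Monotone Window Systems on Bounded-Width Trees, NP-Hardness for Swap

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic oracle tells a parser its best action after arbitrary mistakes. For non-projective shift-reduce parsers, exact oracles are slow or missing. The known oracle for Attardi's degree-2 parser takes $O(n^8)$ time per call, and no polynomial one is known for Nivre's swap parser.

This paper gives one exact construction, under attachment loss, for all *monotone window systems*. These include arc-standard, arc-eager, arc-hybrid and Attardi parsers of every degree. For a fixed system and gold trees of bounded width, it takes $O(\log n)$ time per step after $O(n)$ precomputation. Width is the treewidth of the tree together with the word order. It is bounded for all trees the system can derive.

We also prove two limits. The oracle problem for the swap parser is NP-hard, even at bounded width. Under the Strong Exponential Time Hypothesis (SETH), no fixed polynomial degree suffices for all monotone window systems on unrestricted trees.

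## 1 Introduction

A transition-based parser builds a dependency tree through a sequence of local decisions. If it is trained only on correct sequences, it never learns what to do after an error. Imitation learning lets it make errors during training and asks a *dynamic oracle* for the best way to continue (Ross et al., 2011; Goldberg and Nivre, 2012).

Most oracles are derived by hand for one parser. Teichmann and Venant (2021) proposed deriving them generically, as shortest paths in tropical automata. Their bound for their own parsing example is $O(n^6)$ per call. They ask which automata-theoretic properties permit faster oracles, and they expect non-projective parsers to need very large automata.

### 1.1 Why Non-Projective Oracles Are Difficult

Our running example is the degree-2 parser of Attardi (2006), in the stack-only form of Cohen et al. (2012). It can join the top stack word to the second or the third, removing the dependent. Take the gold tree

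$$0\to3,\quad 3\to1,\quad 3\to2,\quad 1\to4,\quad 4\to5,\quad 3\to6,$$

and suppose the parser has shifted words 1 to 4 without building an arc. It can still build $3\to2$, if it first discards 4. It can still build $1\to4$, if it first discards 2 or 3. It cannot build both.

An oracle must therefore choose which gold arcs to give up, and must plan the wrong arcs that clear words away. Those wrong arcs need not follow the structure of the gold tree. This is the obstacle to dynamic programming over that tree.

### 1.2 Contribution

We show that the obstacle can be removed for parsers that act within a bounded window and satisfy a monotonicity condition. Cut the sentence into a bounded number of suitable intervals and divide these between two sides. Some optimal continuation passes control between the sides only a bounded number of times, and one continuation does so for all cuts at once. The oracle can then be computed by a tropical tree automaton whose number of states does not depend on the sentence length.

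All our results concern attachment loss.

1. Every fixed monotone window system has an exact oracle with linear precomputation and worst-case logarithmic time per step, on gold trees of bounded width (Theorem 1). On such trees this improves $O(n^8)$ for the running example (Gómez-Rodríguez et al., 2014). It also improves $O(n)$ for arc-standard parsing of projective trees (Nederhof, 2019).
2. The swap parser of Nivre (2009) has no polynomial-time exact oracle unless P = NP, even on gold trees of width at most 13 (Theorem 2).
3. Under SETH, the width assumption cannot be dropped from Theorem 1 (Theorem 3).

The constants in Theorem 1 are exponential in the parameters of the system and in the width. We make no claim about speed on treebank sentences.

## 2 Formal background

**General Notation** We write $[a,b]$ for the integers from $a$ to $b$. The words of a sentence are $[0,n]$, where $n\ge2$ and 0 is the root. The complement of a set $X$ of words is $\bar X$. A *gold tree* $g$ gives each word $d\ge1$ a head $g(d)$, without cycles. Running times are for a word RAM.

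### 2.1 Transition Systems and Oracles

A parser makes *moves*, some of which build an arc. A move has *gain* 1 if it builds a gold arc, and gain 0 otherwise. The *attachment loss* of a finished run is the number of words $d\ge1$ that do not receive the head $g(d)$. Each word receives at most one head, so the loss is $n$ minus the total gain.

A *completion* of a configuration is a sequence of moves from it to a final configuration.

**Definition 1 (Dynamic Oracle).** A dynamic oracle receives $g$ and is then told the moves of an arbitrary run, one at a time. At each step where a completion exists, it returns the first move of a completion of maximum gain, or "stop" if the empty completion is one.

**Definition 2 (Window System).** A window system consists of:

- a window size $k\ge2$;
- a finite set $\Gamma$ of word states, including $\mathsf{buf}$, $\mathsf{out}$ and $\mathsf{root}$;
- a set of final states, containing $\mathsf{root}$ but not $\mathsf{buf}$;
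- a set of rules $(i,j,\gamma,\gamma')$, with $i\in[-k,k]$, $j\in\{-1\}\cup[1,k]$ and $i\ne j$.

In every rule, $\gamma\notin\{\mathsf{out},\mathsf{root}\}$, $\gamma'\notin\{\mathsf{buf},\mathsf{root}\}$, and $\gamma=\mathsf{buf}$ exactly when $j=-1$. The graph with one edge $\gamma\to\gamma'$ per rule is acyclic, and no path in it uses two rules with $i\neq0$.

A *configuration* is a map $c:[0,n]\to\Gamma$. Words in state $\mathsf{buf}$ are *buffer words*. They have *addresses* $-1,-2,\dots$ from left to right. Words in state $\mathsf{out}$ have no address. All others are *stack words*, with addresses $1,2,\dots$ from right to left.

The rule $(i,j,\gamma,\gamma')$ applies if a word $d\ge1$ in state $\gamma$ has address $j$ and, unless $i=0$, some word $h$ has address $i$. The move changes the state of $d$ to $\gamma'$ and, unless $i=0$, builds $h\to d$. We say that $d$ *makes* the move. A move with $j=-1$ is a *shift*.

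Initially word 0 is in state $\mathsf{root}$ and all others are in state $\mathsf{buf}$. A configuration is final if all its states are. In any run, the buffer is a suffix of the sentence, 0 stays at the bottom of the stack, and each word makes at most $|\Gamma|-1$ moves.

**Definition 3 (Monotone).** A window system is monotone if, for each rule $(i,j,\gamma,\gamma')$ with $j\ge2$, it has a rule $(i',j-1,\gamma,\gamma')$ such that

- $i'=i$ if $i\le0$;
- $i'=i-1$ if $i\ge2$;
- $1\le i'\le j$ if $i=1$.

Informally, a word loses no options by being closer to the top of the stack.

The following systems are monotone. Each has the shift $(0,-1,\mathsf{buf},\mathsf{in})$, the final states $\mathsf{root}$ and $\mathsf{out}$, and rules $(i,j,\mathsf{in},\mathsf{out})$ for the pairs listed.

| System | Pairs $(i,j)$ |
|---|---|
| Arc-standard | $(1,2)$, $(2,1)$ |
| Arc-hybrid | $(-1,1)$, $(2,1)$ |
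| Attardi, degree $k-1$ | $(1,j)$ and $(j,1)$ for $j\in[2,k]$ |
| ALL (Shi et al., 2018) | $j\in[1,3]$, $i\in\{-1,1,2,3\}\setminus\{j\}$ |

Arc-eager is monotone too. Its rules are that shift, $(1,-1,\mathsf{buf},\mathsf{att})$, $(-1,1,\mathsf{in},\mathsf{out})$ and $(0,1,\mathsf{att},\mathsf{out})$. All its states except $\mathsf{buf}$ are final.

### 2.2 Tree Decompositions

A *tree decomposition* of a graph is a tree whose nodes carry sets of vertices, called bags. Every edge lies in some bag, and the bags containing any given vertex form a nonempty subtree. Its width is the largest bag size minus one. The *treewidth* of the graph is the least such width.

**Lemma 1** (Bodlaender, 1996; Bodlaender and Hagerup, 1998)**.** *Given a graph with $n$ vertices and treewidth at most $w$, one can compute in time $2^{\mathrm{poly}(w)}n$ a rooted binary tree decomposition with $O(n)$ nodes, depth $O(\log n)$ and width at most $3w+2$.*

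**Definition 4 (Width).** Let $H_g$ be the graph on $[0,n]$ with the edges $\{g(d),d\}$ and $\{d-1,d\}$ for all $d\ge1$. The width of $g$ is the treewidth of $H_g$.

Projective trees have width at most 2, since $H_g$ is then outerplanar. A tree that becomes free of crossings when $t$ arcs are deleted has width at most $t+2$.

## 3 Tree Automata Oracles

We first check that bounded width covers every tree a window system can build. We then split the sentence recursively, bound the interaction across each split, and construct the oracle.

### 3.1 Cutting the Sentence

**Lemma 2.** *If a finished run of a system with window size $k$ builds $g$, then $g$ has width less than $6k$.*

*Proof.* Let $c_0,\dots,c_T$ be the run. Let $W_t$ be the set of words whose address in $c_t$ lies in $[-k,k]$, so $|W_t|\le2k$.

Form a graph $M$ on the times $[0,T]$ by joining consecutive times. In addition, if the move from $c_t$ raises the stack height, join $t$ to the first later time, if any, at which the height is again that of $c_t$. These extra edges do not cross. So $M$ is outerplanar and has a tree decomposition with bags of size at most 3.

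Every word belongs to some $W_t$. A word leaves the window either by entering the state $\mathsf{out}$, or because a shift from some $c_t$ pushes it to address $k+1$. In the second case, neither it nor any word below it can move until the height returns to that of $c_t$. That is exactly when it re-enters the window. The times at which a word is in the window are therefore connected in $M$.

Every edge of $H_g$ lies in some $W_t$. For a gold arc, take the time just before it is built. For $\{d-1,d\}$, take a time at which $d-1$ has address $-1$, or time 0 if $d=1$. Replacing each time $t$ in each bag by $W_t$ thus gives a tree decomposition of $H_g$ with bags of size at most $6k$. □

**Definition 5 (Blocks).** A *portal* of a set $X$ of words is a word of $X$ that is the gold head of a word outside $X$. The *blocks* of $X$ are its portals, each as a singleton, and the maximal intervals of its other words. The *order* of $X$ is the number of blocks of $X$ plus the number of blocks of $\bar X$.

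In the running example, $X=\{4,5\}$ is a single block. Its complement has the portal 1 and the blocks $\{0\}$, $\{1\}$, $[2,3]$ and $\{6\}$. So $X$ has order 5.

A *cut tree* is a binary tree whose nodes are sets of words. Its root is $[0,n]$, its leaves are the singletons, and each inner node is the disjoint union of its two children.

**Lemma 3.** *If $g$ has width at most $w$, there is a cut tree of depth $O(w\log n)$ whose nodes have order at most $m=18w+19$. It can be computed, with the blocks of all nodes and their complements, in time $2^{\mathrm{poly}(w)}n$.*

*Proof.* Apply Lemma 1 to $H_g$, and assign each word to the highest node whose bag contains it. Let $U_t$ be the set of words assigned within the subtree of $t$. Form $U_t$ by uniting the sets of the children of $t$ and then adding the words assigned to $t$ one at a time, skipping empty sets. This gives a cut tree of the stated depth.

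Let $X$ be a set formed at $t$, and let $\{u,v\}$ be an edge with $u\in X$ and $v\notin X$. If $u$ is assigned to $t$, it lies in the bag of $t$. Otherwise $u\in U_{t'}$ for a child $t'$. Then $v$ occurs in the subtree of $t'$ but is assigned above it, so $v$ lies in the bag of $t$. Hence a set $B$ of at most $b=3w+3$ words meets every edge leaving $X$. For a leaf $X$, take $B=X$.

It follows that $X$ separates at most $2b$ pairs $\{d-1,d\}$. Every portal of $X$ or $\bar X$ is in $B$ or is the gold head of a word of $B$, so there are at most $2b$ portals. A boundary between blocks lies at a separated pair or next to a portal. The order is therefore at most $6b+1=m$.

Blocks are computed bottom-up in $\mathrm{poly}(w)$ time per node. For each node $X$, store its intervals and, for each portal of $X$ or $\bar X$, the number of its gold dependents in $X$. Every such portal is a portal for one of the two children or their complements. The counts can be added, since a word that is not a portal has all its dependents on its own side. □

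### 3.2 Few Turns Suffice

The *summary* $\sigma(x)$ of a map $x:X\to\Gamma$ lists, for each block of $X$, its number of stack words and its number of buffer words. Both numbers are capped at $k$. Let $S_X$ be the set of these summaries. If $X$ has order at most $m$, then $S_X$ and $S_{\bar X}$ each have at most $(k+1)^{2m}$ elements.

If $Y$ and $Z$ are disjoint, each of their blocks lies within a block of $Y\cup Z$. So $\sigma(y\cup z)$ is obtained from $\sigma(y)$ and $\sigma(z)$ by capped addition. We write it $\sigma(y)\oplus\sigma(z)$.

**Lemma 4.** *Whether a word $d\in X$ can use a given rule in $c$, and the gain if it does, depend only on $c|_X$ and $\sigma(c|_{\bar X})$.*

*Proof.* Let $h$ be a word of $X$ or a portal of $\bar X$. The given data tell us whether $h$ is a stack word, a buffer word or neither. Every block of $\bar X$ other than $\{h\}$ lies wholly on one side of $h$.

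We can therefore compute the address of $h$ by adding counts. If a capped count of $k$ enters the sum, the true address exceeds $k$ in absolute value. So we can decide whether $h$ has any given address in $[-k,k]$.

This applies to $d$. It also applies to $g(d)$, which is in $X$ or is a portal of $\bar X$. Finally, the capped totals determine which addresses in $[-k,k]$ are occupied. □

A *turn* of $X$ in a sequence of moves is a maximal stretch of consecutive moves made by words of $X$. The next lemma is the main step, and the only one that uses monotonicity.

**Lemma 5.** *Let $c$ be a reachable configuration of a monotone window system, and suppose it has a completion. Then it has a completion $\rho$ of maximum gain in which every set of order at most $m$ has at most*

$$L=(k+2)(mk|\Gamma|+1)$$

*turns.*

*Proof.* Among the finitely many completions of maximum gain, choose $\rho$ so that its sequence of moving words is lexicographically least. Fix $X$ of order at most $m$. The blocks of $X$ and $\bar X$ partition the sentence, and we call $X$ and $\bar X$ the two *sides*.

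At any moment, a block is *closed* if it has no buffer word, and *active* if it contains the first buffer word. Every move is made in a closed block or in the active block. Call a move *special* if

- it is made in a closed block that has at most $k$ stack words just before the move, or
- it shifts one of the last $k$ words of a block.

A closed block acquires no new stack words. Each block thus accounts for at most $k(|\Gamma|-1)+k$ special moves, and there are at most $mk|\Gamma|$ in all. They divide the other moves into at most $mk|\Gamma|+1$ *epochs*. It suffices to show that $X$ has at most $k+1$ turns within an epoch.

*Only two blocks move.* The active block $A$, if there is one, stays the same during an epoch. A closed block that moves in the epoch has more than $k$ stack words before each of its moves. It therefore has at least $k$ throughout the epoch, and no word to its left can move. So at most one closed block $D$ moves.

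If only one side moves, we are done. Assume that $A$ and $D$ both move and lie on opposite sides. The only move of a singleton active block is a special shift, so $A$ is not a singleton and contains no portal. Consequently,

$$\text{no word of } A \text{ is the gold head of a word of } D. \tag{1}$$

*An exchange.* Let $a$ denote the current number of stack words in $A$. Consider a move in $D$, followed by a nonempty stretch $\pi$ of moves in $A$, followed by a move $\mu$ in $D$, all within the epoch. We claim that $\pi$ strictly decreases $a$.

Suppose instead that $\pi$ leads from $c_1$ to $c_2$ and increases $a$ by $\delta\ge0$. Words outside $A$ have the same states in $c_1$ and $c_2$. Each stack word outside $A$ has an address smaller by $\delta$ in $c_1$.

Let $\mu$ be made by $d$ with the rule $(i,j,\gamma,\gamma')$. Then $d$ has address $j-\delta\ge1$ in $c_1$. Applying Definition 3 $\delta$ times gives a rule $(i',j-\delta,\gamma,\gamma')$. We check that $d$ can use it in $c_1$, with at least the gain of $\mu$.

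1. If $i=0$, then $i'=0$ and no head is needed.
2. If $i<0$, then $i'=i$. When $\pi$ contains no shift, the head is the same word. Otherwise the shifts in $\pi$ are not special, so $A$ has at least $k$ buffer words in both $c_1$ and $c_2$. A head then exists in $c_1$, and $\mu$ has gain 0 by (1).
3. If the head in $\mu$ is a stack word outside $A$, it has address $i-\delta\ge1$ in $c_1$. Then $i'=i-\delta$, and the same arc is built.
4. If the head in $\mu$ is a stack word of $A$, then $\mu$ has gain 0 by (1), and $1\le i<j$. Each application of Definition 3 preserves the condition $1\le i\le j+1$. So $1\le i'\le j-\delta+1$. This address is occupied in $c_1$, because the root lies below $d$.

Call the resulting move $\mu'$. The block $D$ has more than $k$ stack words in $c_1$, so $\mu'$ does not change the summary of its side. By Lemma 4, $\pi$ can be executed after $\mu'$ with unchanged gain.

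The sequences $\mu'\pi$ and $\pi\mu$ end in the same configuration. Replacing the second by the first gives another completion of maximum gain. It is lexicographically smaller, because $d$ lies to the left of $A$. This contradiction proves the claim.

*Counting.* A move in $D$ requires $a\in[0,k-1]$ and leaves $a$ unchanged. By the claim, the epoch has at most $k$ stretches of moves in $D$. It therefore has at most $k+1$ stretches of moves in $A$. □

### 3.3 The Oracle

Fix a cut tree from Lemma 3, the number $L$ from Lemma 5, and the current configuration $c$.

For maps $x,x':X\to\Gamma$ and $e\in S_{\bar X}$, a *move under $e$* from $x$ to $x'$ is a move from $x\cup y$ to $x'\cup y$, where $\sigma(y)=e$. By Lemma 4, the choice of $y$ does not matter.

**Definition 6 (Script).** A script for $X$ is a sequence $\theta=\langle(e_1,s_1),\dots,(e_r,s_r)\rangle$ with $0\le r\le L$, $e_t\in S_{\bar X}$ and $s_t\in S_X$. The set $X$ *performs* $\theta$ with gain $v$ if there are maps $x_0=c|_X,x_1,\dots,x_r$ such that:

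- $x_t$ is reached from $x_{t-1}$ by zero or more moves under $e_t$;
- $\sigma(x_t)=s_t$ for $t\in[1,r]$;
- all states of $x_r$ are final;
- the moves have total gain $v$.

Scripts are the states of our tree automaton. Each node $X$ gets a table $V_X$ indexed by its scripts, with the convention $\max\emptyset=-\infty$.

For a leaf, $V_X(\theta)$ is the largest gain with which $X$ performs $\theta$. This is a longest-path problem in an acyclic graph on $[0,r]\times\Gamma$.

For an inner node $X$ with children $Y$ and $Z$, a *plan* is a sequence of *rounds*. A round consists of a summary $e\in S_{\bar X}$ and a list of *steps*. Each step is either $(Y,s)$ with $s\in S_Y$, or $(Z,s)$ with $s\in S_Z$.

A plan determines three sequences $\theta_X,\theta_Y,\theta_Z$. Start with empty sequences and with $s_Y=\sigma(c|_Y)$ and $s_Z=\sigma(c|_Z)$. Read the plan from left to right, with $e$ the summary of the current round.

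- A step $(Y,s)$ appends $(e\oplus s_Z,\,s)$ to $\theta_Y$ and sets $s_Y$ to $s$.
- A step $(Z,s)$ appends $(e\oplus s_Y,\,s)$ to $\theta_Z$ and sets $s_Z$ to $s$.
- The end of the round appends $(e,\,s_Y\oplus s_Z)$ to $\theta_X$.

We admit only plans for which all three sequences have length at most $L$, and define

$$V_X(\theta)=\max_{\text{plans with }\theta_X=\theta}\ \big(V_Y(\theta_Y)+V_Z(\theta_Z)\big). \tag{2}$$

**Lemma 6.** *For a reachable configuration $c$ of a monotone window system, $\max_\theta V_{[0,n]}(\theta)$ is the maximum gain of a completion of $c$.*

*Proof.* We first show by induction that, if $V_X(\theta)$ is finite, then $X$ performs $\theta$ with that gain. For leaves this is the definition.

For an inner node, take a maximizing plan in (2), and performances of $\theta_Y$ and $\theta_Z$. Interleave their pieces in the order of the steps. During a step of $Y$, the words of $Z$ are at rest and have summary $s_Z$. A move of $Y$ under $e\oplus s_Z$ is then a move of $X$ under $e$, with the same gain. The same holds with $Y$ and $Z$ exchanged. Each round ends with summary $s_Y\oplus s_Z$, and all states end up final. So $X$ performs $\theta$ with the summed gain.

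At the root, a performance is a completion. The maximum table entry is therefore at most the optimum.

Conversely, if a completion exists, take $\rho$ from Lemma 5. For each node $X$, form a script $\theta^\rho_X$ with one entry per turn of $X$. The entry consists of the summary of $\bar X$ during the turn and the summary of $X$ after it. By Lemma 5, all these scripts have length at most $L$.

We show that $V_X(\theta^\rho_X)$ is at least the gain of the moves of $X$ in $\rho$. For a leaf, those moves perform the script. For an inner node, take the turns of $X$ as rounds, and the turns of $Y$ and $Z$ within them as steps. This plan determines exactly $\theta^\rho_X$, $\theta^\rho_Y$ and $\theta^\rho_Z$, so (2) gives the induction step. At the root we obtain the gain of $\rho$. □

**Oracle computation.** Build the cut tree, and compute all summaries and tables for the initial configuration. When a word $d$ moves, recompute the summaries and tables on the path from $\{d\}$ to the root. To answer a call, try each applicable rule, add its gain to the new maximum at the root, and undo it. Return a best rule, or stop if the configuration is final and no further gain is possible.

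**Theorem 1.** *Consider a monotone window system with window size $k$ and states $\Gamma$, and a gold tree of width at most $w$. There is an exact dynamic oracle for attachment loss with precomputation time $Cn$ and worst-case time $C\log n$ per step, where $C=2^{\mathrm{poly}(k,|\Gamma|,w)}$. It also returns the minimum reachable loss after each applicable move.*

*In particular, a fixed monotone window system has an oracle with $O(n)$ precomputation and $O(\log n)$ time per step on all gold trees that it can derive.*

*Proof.* Correctness is Lemma 6, together with a counter for the gain obtained so far.

An admitted plan has at most $L$ rounds and $2L$ steps, each described by $O(m\log k)$ bits. One table can thus be computed from those of its children in time

$$2^{O(Lm\log k)}=2^{O(k^2|\Gamma|w^2\log k)}.$$

The cut tree has $2n+1$ nodes, which with Lemma 3 gives the precomputation bound.

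The summary and table of $X$ depend on $c$ only through $c|_X$. A move by $d$ therefore affects only the $O(w\log n)$ nodes that contain $d$. There are $O(k^2|\Gamma|^2)$ rules to try. With the stack kept as a linked list, each address is found in $O(k)$ time. The last claim follows from Lemma 2. □

## 4 Limits of Efficient Oracles

Theorem 1 restricts both the parser and the gold tree. We show that neither restriction can simply be dropped.

### 4.1 Parsing with Swap

The system of Nivre (2009) adds one move to arc-standard. If the top stack word is $x$, the word below it is $y$, and $0<y<x$, then *swap* returns $y$ to the front of the buffer. A pair is swapped at most once, so runs have $O(n^2)$ moves.

Call the stack followed by the buffer the *list*, and say that the *cursor* is on the top stack word. Only neighbours in the list can be joined. Two words change places only if the left one is smaller. The following operations are available.

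- Advance the cursor to any later word, by shifts.
- Move the cursor word left past a smaller neighbour other than 0, by a swap.
- Move a cursor word other than 0 right past a larger neighbour, by shift, swap, shift.
- Join the cursor word and its left neighbour in either direction, provided 0 is not the dependent. The cursor ends on the head.

A *feedback vertex set* of a directed graph is a set of vertices that meets every cycle. Finding its minimum size is NP-hard (Karp, 1972).

**Theorem 2.** *Given a directed graph $G$ without loops or parallel edges, one can construct in polynomial time a gold tree of width at most 13 and a partial run of the swap system with the following property. The least attachment loss over all completions of the run equals the minimum size of a feedback vertex set of $G$.*

*Hence, unless P = NP, the swap system has no polynomial-time dynamic oracle, even for such trees.*

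*Proof.* Let the vertices be $[1,N]$, and sort the edges by their targets. After the root, the sentence has six zones:

$$\ell_1\dots\ell_N,\quad (u_e)_e,\quad p_1\dots p_N,\quad (v_e)_e,\quad r_1\dots r_N,\quad z_1\dots z_{N+1}.$$

The gold arcs are $0\to z_{N+1}$ and, for each vertex $b$ and each edge $e$ entering $b$,

$$0\to z_b\to p_b\to\ell_b\to r_b,\qquad r_b\to v_e\to u_e .$$

*Width.* Put 0 and the first word of each zone in every bag. In addition, keep one current word per zone. For $b=1,\dots,N$, advance the current $\ell$, $p$, $r$ and $z$ words to index $b$, and then advance the $u$ and $v$ words through the edges entering $b$. Finally advance to $z_{N+1}$. Each advance uses one bag that holds both the old and the new word. This path of bags covers $H_g$, and each bag has at most $7+6+1$ words.

*The partial run.* For each vertex $a$, let $B_a$ consist of the words $v_e$ for edges leaving $a$, then $p_a$, then the words $u_e$ for edges leaving $a$. Both groups are in increasing order. The run ends with the cursor on 0 and the list

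$$0,\ \ell_1\dots\ell_N,\ B_1\dots B_N,\ r_1\dots r_N,\ z_1\dots z_N .$$

It gets there by insertion sort: each newly read word is the largest so far, so it can move left to its place. At the end, $z_{N+1}$ moves left to the root and is attached to it. No other arc is built.

*Every completion gives a feedback vertex set.* Given a completion, let $\Phi$ be the set of vertices $b$ such that some word in the gold subtree of $z_b$ receives a wrong head. These subtrees are disjoint, so $|\Phi|$ is at most the loss.

Let $e=(a,b)$ be an edge with $b\notin\Phi$. The words $v_e,p_a,u_e$ stand in decreasing order, so their relative order can never change. Since $v_e\to u_e$ is built, $p_a$ is removed before $u_e$. All arcs on the gold path from $p_b$ to $u_e$ are built, and a dependent is removed before its head. So $p_a$ is removed before $p_b$. The removal times are thus a topological order of $G-\Phi$.

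*Every feedback vertex set gives a completion.* We use three routines.

**Collect($b$)** requires that the cursor is on 0 or on an $\ell$ word, and that $p_a$ is gone for every edge $(a,b)$. It treats these edges $e=(a,b)$ in increasing order of $a$:

1. Advance to $v_e$, and move it right past the $v$ words of $B_a$ that follow it.
2. Advance to $u_e$, and move it left past the $u$ words of $B_a$ that precede it.
3. Build $v_e\to u_e$.

It then advances to $r_b$, which is larger than every word to its left. It moves $r_b$ left, building $r_b\to v_e$ on meeting each of these $v_e$. On reaching $\ell_b$, it builds $\ell_b\to r_b$.

**Deliver($b$)** starts with the cursor on $\ell_b$, which is smaller than every word to its right. It moves $\ell_b$ right until it has passed $p_b$, and builds $p_b\to\ell_b$.

**Release($b$)** advances to $z_b$, which is larger than every word to its left. It moves $z_b$ left, building $z_b\to p_b$ on the way and $0\to z_b$ at the end. The cursor finishes on 0.

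Each routine removes every word that it displaces. The remaining words therefore keep their order, and all the moves described are legal.

Given a feedback vertex set $\Phi$, first run Release($b$) for each $b\in\Phi$. Next take the other vertices in topological order, and run Collect, Deliver and Release for each. Finally, for each $b\in\Phi$, run Collect($b$) and attach $\ell_b$ to its left neighbour. Only the root remains. The words with wrong heads are exactly the $\ell_b$ with $b\in\Phi$, so the loss is $|\Phi|$.

Following an oracle for $O(n^2)$ moves would produce an optimal completion, which proves the last claim. □

Precomputation does not avoid this hardness. The gold tree depends only on the in-degrees of $G$. Let $G$ be a cubic graph with each edge taken in both directions. Its feedback vertex sets are its vertex covers, and minimizing these is NP-hard (Alimonti and Kann, 2000). There is now just one gold tree for each $N$. So polynomial-size tables, however long they take to compute, cannot support a polynomial-time oracle unless NP ⊆ P/poly.

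### 4.2 Trees of Unbounded Width

We use the following result of Pătraşcu and Williams (2010). Under SETH, for any fixed $q\ge3$ and $\varepsilon>0$, no $O(N^{q-\varepsilon})$ algorithm decides whether $q$ of $N$ given sets cover a universe $U$ of size polylogarithmic in $N$.

**Theorem 3.** *Assume SETH. For every integer $t\ge1$, some monotone window system has no dynamic oracle for attachment loss on arbitrary gold trees that uses $O(n^t)$ time for precomputation and for each step.*

*Proof.* Put $q=t+2$ and $k=3q+2$. A shift builds no arc and gives its word any of the states $\mathsf{plain}$, $\mathsf{gate}$, $\mathsf{shield}$ and $\mathsf{token}$. The final states are $\mathsf{root}$ and $\mathsf{out}$. The other rules use stack addresses in $[1,k]$ and send the moving word to $\mathsf{out}$.

- Without a head, a gate may leave from addresses up to $q+1$. The other three kinds may leave from any address.
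- A shield may take a head whose address differs from its own by at most 2.
- A token may take a head whose address differs from its own by at most $q$.

This system is monotone.

Given the sets, take a partial run that shifts the whole sentence. From the top down, the stack holds one plain word per set, then $k$ gates, then one group per element of $U$, then the root. A group consists of $2q$ shields, then one token for each set containing the element, then a plain *anchor*.

The gold head of a shield is its anchor, and that of a token is the word of its set. All other gold heads are 0, and those arcs can no longer be built. We claim that gain $(2q+1)|U|$ is reachable exactly when $q$ sets cover $U$.

Given a cover, drop the other set words and then the gates. Treat the groups from the top down. In each, drop all tokens except one belonging to the cover. Attach the shields to the anchor, lowest first. Then attach the token and drop the anchor. No address exceeds $3q+2$, and each group gains $2q+1$.

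Conversely, no token can move before some gate leaves. At that moment at most $q$ set words remain, and we call their sets *chosen*. Only tokens of chosen sets can gain. Consider one group.

- Suppose a token gains while no shield of the group has yet gained. At most $q-1$ of its shields then remain, so the group gains at most $2q-1$.
- Otherwise at most one token gains, because at most one remains when the first shield gains.

So a group gains at most $2q+1$, with equality only if a chosen set contains its element. This proves the claim.

The sentence has $n=O(N|U|)$ words, and runs have $O(n)$ moves. An oracle with the stated bounds would therefore decide the covering problem in time $O(n^{t+1})=O(N^{q-1/2})$. □

These systems are built for the proof. The theorem gives no lower bound for any particular published parser.

## 5 Related Work

Teichmann and Venant (2021) supply the goal of a generic tropical construction with precomputation, and suggest moving from string automata to tree automata. Their framework covers tasks and losses that ours does not. Their automata read the actions in temporal order, and so must represent the parser's memory. Ours reads a decomposition of the gold tree, and Lemma 5 bounds what it has to remember.

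Several of our tools are established ones. Scripts are a form of crossing sequence (Hennie, 1965). Lemma 2 uses the small treewidth of pushdown runs (Madhusudan and Parlato, 2011). Recomputing tables along a balanced decomposition is standard in dynamic graph algorithms (see Hagerup, 2000).

Definition 3 adapts the monotonic systems of Cohen et al. (2012), and includes every such system that can finish a parse. They also bring reductions forward by an exchange argument, in order to obtain a canonical derivation for each tree. What is new in Lemma 5 is that a single optimal completion has boundedly many turns across every cut of bounded order.

**Related Dynamic Oracles** For arc-eager and arc-hybrid parsing of projective trees, Goldberg and Nivre (2013) give simple oracles that remain preferable to ours. They rely on individually reachable arcs being jointly reachable, which fails in our running example.

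Goldberg et al. (2014) handle arc-standard by tabulation. Nederhof (2019) obtains linear time for projective gold trees and cubic time for arbitrary ones. Nederhof (2021) obtains cubic time for arc-eager on arbitrary trees. Gómez-Rodríguez et al. (2014) give the polynomial oracle for the degree-2 Attardi system. Theorem 1 improves the dependence on $n$ for each of these parsers when the width is bounded, but not for unrestricted trees. Covington's parser has no bounded window, and has its own linear-time oracle (Gómez-Rodríguez and Fernández-González, 2015).

Parsers with swap have been trained with non-deterministic oracles (Björkelund and Nivre, 2015), partly static oracles (de Lhoneux et al., 2017) and learned approximations (Yu et al., 2018). To our knowledge, Theorem 2 is the first hardness result for the exact problem. It is proved for the system of Nivre (2009).

## 6 Conclusion

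Under attachment loss, one construction gives exact oracles with logarithmic time per step for every fixed monotone window system on gold trees of bounded width. This includes every tree the system can derive. The property responsible is that optimal error recovery crosses each small cut only a bounded number of times. For the swap parser, exact oracles are NP-hard even at bounded width.

It remains open whether monotonicity can be dropped, whether constant time per step is possible for the whole class, and how far the constants can be reduced.

## References

Paola Alimonti and Viggo Kann. 2000. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237.

Giuseppe Attardi. 2006. Experiments with a multilanguage non-projective dependency parser. In *CoNLL*.

Anders Björkelund and Joakim Nivre. 2015. Non-deterministic oracles for unrestricted non-projective transition-based dependency parsing. In *IWPT*.

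Hans L. Bodlaender. 1996. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, 25(6).

Hans L. Bodlaender and Torben Hagerup. 1998. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM Journal on Computing*, 27(6).

Shay B. Cohen, Carlos Gómez-Rodríguez, and Giorgio Satta. 2012. Elimination of spurious ambiguity in transition-based dependency parsing. arXiv:1206.6735.

Yoav Goldberg and Joakim Nivre. 2012. A dynamic oracle for arc-eager dependency parsing. In *COLING*.

Yoav Goldberg and Joakim Nivre. 2013. Training deterministic parsers with non-deterministic oracles. *TACL*, 1.

Yoav Goldberg, Francesco Sartorio, and Giorgio Satta. 2014. A tabular method for dynamic oracles in transition-based parsing. *TACL*, 2.

Carlos Gómez-Rodríguez and Daniel Fernández-González. 2015. An efficient dynamic oracle for unrestricted non-projective parsing. In *ACL-IJCNLP*.

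Carlos Gómez-Rodríguez, Francesco Sartorio, and Giorgio Satta. 2014. A polynomial-time dynamic oracle for non-projective dependency parsing. In *EMNLP*.

Torben Hagerup. 2000. Dynamic algorithms for graphs of bounded treewidth. *Algorithmica*, 27.

F. C. Hennie. 1965. One-tape, off-line Turing machine computations. *Information and Control*, 8(6).

Richard M. Karp. 1972. Reducibility among combinatorial problems. In *Complexity of Computer Computations*.

Miryam de Lhoneux, Sara Stymne, and Joakim Nivre. 2017. Arc-hybrid non-projective dependency parsing with a static-dynamic oracle. In *IWPT*.

P. Madhusudan and Gennaro Parlato. 2011. The tree width of auxiliary storage. In *POPL*.

Mark-Jan Nederhof. 2019. Calculating the optimal step in shift-reduce dependency parsing: From cubic to linear time. *TACL*, 7.

Mark-Jan Nederhof. 2021. Calculating the optimal step of arc-eager parsing for non-projective trees. In *EACL*.

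Joakim Nivre. 2009. Non-projective dependency parsing in expected linear time. In *ACL-IJCNLP*.

Mihai Pătraşcu and Ryan Williams. 2010. On the possibility of faster SAT algorithms. In *SODA*.

Stéphane Ross, Geoffrey Gordon, and Drew Bagnell. 2011. A reduction of imitation learning and structured prediction to no-regret online learning. In *AISTATS*.

Tianze Shi, Carlos Gómez-Rodríguez, and Lillian Lee. 2018. Improving coverage and runtime complexity for exact inference in non-projective transition-based dependency parsers. In *NAACL-HLT*.

Christoph Teichmann and Antoine Venant. 2021. Generic oracles for structured prediction. In *IWPT*.

Xiang Yu, Ngoc Thang Vu, and Jonas Kuhn. 2018. Approximate dynamic oracle for dependency parsing with reinforcement learning. In *UDW*.
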